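\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathds 1}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Homogenization of Multi-Agent Learning Dynamics without Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kerzreho showed that agents learning with step size $1/N$ in a finite Markov game follow an ordinary differential equation (ODE), provided the game satisfies a uniform Doeblin condition. We remove this condition for log-Lipschitz policies, a class that contains softmax policies and all Lipschitz policies with uniform exploration. Given any set of states reached in mean time at most $\tau$, we approximate the learning path by an explicit switching ODE with one regime for each of these states. The error is $\mathcal O(\sqrt{\tau/N})$ in Wasserstein distance on path space. This rate is optimal, and its constant does not depend on the transition kernel of the game. We deduce a description of all possible scaling limits, and a necessary and sufficient condition for them to be deterministic. Kerzreho's theorem is recovered as a case with one regime.
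\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Differential equations make it possible to analyze interacting learning algorithms, such as the pricing algorithms of \cite{calvano,banchio}, without simulating them. Kerzreho \cite[Theorem 1]{kerzreho} justified this approximation in finite Markov games. If updates and policies are Lipschitz and the game satisfies a uniform Doeblin condition, the parameters converge to an averaged ODE as the step size $1/N$ vanishes. His proof gives a mean error $\mathcal O(N^{-1/5})$.

For a fixed ergodic game, better estimates are known. The Poisson equation method gives the rate $N^{-1/2}$ \cite{bmp}, and the bias is $\mathcal O(N^{-1})$ under smoothness and stability conditions \cite{allmeier}. The constants depend on the mixing of the game. For Lipschitz policies this dependence is severe: we will see that the ODE can fail when hitting times are only of order $\log N$. Sharp dependence on the mixing time is known for linear recursions driven by a chain that the parameters do not influence \cite{mou}. These results leave out learners that control a game with absorbing states or rare transitions.

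Without ergodicity, the method of \cite{borkar} leads to a differential inclusion, which does not determine the law of the limit. The limit has been identified when the fast dynamics has a prescribed structure. The closest result to ours is due to Faggionato, Gabrielli and Ribezzi Crivellari \cite[Theorem 2.5]{fgr}, who extend the exogenous theory of \cite{yinzhang}. In continuous time, they fix a partition of the states into irreducible classes, accelerate all jumps inside classes by a common factor, and prove weak convergence to a switching ODE. Goddard et al.\ \cite{goddard} obtain a random ODE when the fast chain has several fixed ergodic classes. The recent works \cite{ksv,kagan} treat slow jumps between given ergodic components of a more general fast process.

\subsection{Contributions}

We assume neither ergodicity, nor a partition into classes, nor a separation of time scales. Let $\cR$ be any set of states and $\tau$ the largest mean time needed to reach it. For log-Lipschitz policies, we prove the following.
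\begin{itemize}
\item The learning path is within $C\sqrt{\tau/N}$ of an explicit switching ODE with regimes $\cR$ (Theorem \ref{thm:main}). The constant $C$ depends only on the number of states, the horizon and the regularity of the learners. In particular, a single ODE is valid as soon as one state is reached in time $o(N)$.
\item In every game and for every $\Lambda\in[1,N]$, a switching ODE with $\mathcal O(\Lambda)$ switches per unit time has error $\mathcal O(\Lambda^{-1/2})$ (Theorem \ref{thm:budget}).
\item If the game varies arbitrarily with $N$, the possible limits are exactly the switching ODEs, and hitting times determine the number of regimes (Theorem \ref{thm:limits}).
\end{itemize}
Proposition \ref{prop:sharp} shows that the rate is optimal and that ``log-Lipschitz'' cannot be replaced by ``Lipschitz''. To our knowledge, no earlier averaging estimate for fully coupled chains is uniform over all transition kernels.

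Two ingredients are borrowed. The first is that equilibrium and exit statistics of a finite chain are stable under relative perturbations of its entries \cite{fw,ocinneide,solan,thiede}. The second is the reduction of a chain to its visits to a subset, which is standard in metastability \cite{landimxu}. The new ingredient is a pathwise form of this stability for chains with feedback. We obtain it from a coupling in which the two processes run on separate clocks.

\subsection{Structure}

Section \ref{sec2} defines the learning process and its reduction. Section \ref{sec3} states the results and proves the main theorem. Section \ref{sec4} treats Q-tables, and Section \ref{sec5} discusses the scope of the results. The remaining proofs are in the appendix.

\section{Framework}\label{sec2}

\subsection{Definitions}

We use the model of \cite{kerzreho}. A game has a finite state space $\cS$ with $S$ elements, a finite set $\cA$ of joint actions, an initial law $\nu_0$ and a kernel $T:\cS\times\cA\to\Delta(\cS)$. Put $E=\cS\times\cA\times\cS$. The parameters of all agents form one vector in a set $D\subset\R^d$, and $|\cdot|$ is the Euclidean norm. The agents are described by a joint policy $\pi:D\times\cS\to\Delta(\cA)$ and an update $f:D\times E\to\R^d$, which incorporates the rewards.

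\begin{definition}[Learning Process]
Given $N\ge1$, $X_0\in D$ and $s_0\sim\nu_0$, draw successively
\[
a_n\sim\pi(X_n,s_n),\qquad s_{n+1}\sim T(s_n,a_n),\qquad X_{n+1}=X_n+N^{-1}f(X_n,G_n),
\]
where $G_n=(s_n,a_n,s_{n+1})$. The learning path $X^N$ is the piecewise affine path with $X^N(n/N)=X_n$.
\end{definition}

\begin{definition}[Log-Lipschitz Function]
A function $w\ge0$ is $c$-log-Lipschitz if $w(x)\le e^{c|x-y|}w(y)$ for all $x,y$ in its domain. The zero function is allowed.
\end{definition}

Nonnegative linear combinations preserve the constant $c$, and constants add under products and quotients.

\begin{definition}[Switching ODE]
Take a finite set of regimes, bounded Lipschitz vector fields $\beta(\cdot,r)$ on $\R^d$, log-Lipschitz rates $x\mapsto q_x(r,r')$ for $r\ne r'$, and a law for the initial regime. The switching ODE is the continuous path $Y$ with $Y(0)=X_0$ and
\[
\dot Y(t)=\beta(Y(t),r_t),\qquad r_t\text{ jumps from $r$ to $r'$ at rate }q_{Y(t)}(r,r').
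\]
\end{definition}

The pair $(Y(t),r_t)$ is a piecewise deterministic Markov process \cite{davis}. With one regime, $Y$ solves an ODE.

\subsection{Reduced Process and Result Aimed}

Fix a nonempty set $\cR\subset\cS$ and let $\theta=\min\{n\ge1:s_n\in\cR\}$. Write $\Prob^x_s$ and $\E^x_s$ for the game started at $s$ with the parameter frozen at $x$. Its states form a Markov chain with matrix
$p_x(s,u)=\sum_a\pi(x,s)(a)\,T(s,a)(u)$. Set
\[
m_x(s)=\E^x_s\theta,\qquad \tau=\tau_\cR=\sup_{x\in D}\max_{s\in\cS}m_x(s).
\]
Since $\tau_\cS=1$, every game has sets $\cR$ with $\tau_\cR<\infty$. For such a set, define
\begin{align*}
\Gamma_x(s,u)&=\E^x_s\sum_{n<\theta}\one\{s_n=u\},&
h_x(s,r)&=\Prob^x_s(s_\theta=r),\\
\rho_x(s,g)&=\frac1{m_x(s)}\,\E^x_s\sum_{n<\theta}\one\{G_n=g\},&
\beta(x,s)&=\sum_{g\in E}\rho_x(s,g)f(x,g).
\end{align*}

\begin{definition}[Reduced Process]
The process $Y^\cR$ is the switching ODE with regimes $r\in\cR$, fields $\beta(\cdot,r)$, rates
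\[
q_x(r,r')=N\,h_x(r,r')/m_x(r),
\]
and initial law $\nu_\cR=\sum_s\nu_0(s)h_{X_0}(s,\cdot)$.
\end{definition}

The coefficients are extended from $D$ to $\R^d$ after Lemma \ref{lem1}. If $\cR=\{r\}$, the cycle formula shows that $\rho_x(r,\cdot)$ is the invariant law $\mu_x$ of the frozen chain $(G_n)$. Then $Y^\cR$ solves the equation $\dot y=\sum_g\mu_y(g)f(y,g)$ of \cite{kerzreho}.

For a horizon $H>0$, our aim is to bound
\[
\cW_H(X^N,Y^\cR)=\inf_{\text{couplings}}\ \E\sup_{t\le H}|X^N(t)-Y^\cR(t)|.
\]

\subsection{Decomposition into Pieces}

The following notion lets us treat the two processes symmetrically. Put $\delta=\tau/N$ and $\ell(x,r)=m_x(r)/N$.

\begin{definition}[Regular Path]\label{def:regular}
Let $U$ be a random $1$-Lipschitz path from $X_0$, with random times $0\le t_0<t_1<\cdots\to\infty$ and labels $i_k\in\cR$. The piece after $t_k$ consists of its duration $\Delta t=t_{k+1}-t_k$, the path $U(t_k+\cdot)$ on $[0,\Delta t]$, and the terminal label $j=i_{k+1}$. Its displacement is denoted by $\Delta x$. We call $U$ $\kappa$-regular if:
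\begin{itemize}
\item $\E t_0\le2\delta$, and the law of $i_0$ is within $\kappa$ of $\nu_\cR$ in total variation;
\item given the past up to $t_k$, the law of the next piece depends only on $(x,r)=(U(t_k),i_k)$, and, with $\ell=\ell(x,r)$, it satisfies
\begin{gather}
|\E\Delta t-\ell|\le8\kappa\ell,\qquad |\E\Delta x-\ell\beta(x,r)|\le8\kappa\ell,\qquad \E(\Delta t)^2\le8\delta\ell,\label{eq:moments}\\
|\Prob(j=r')-h_x(r,r')|\le8\kappa\,h_x(r,r')\quad\text{for all }r'\in\cR.\label{eq:labels}
\end{gather}
\end{itemize}
\end{definition}

\section{Theoretical Results}\label{sec3}

\subsection{Set up and Assumptions}

\begin{assumption}\label{ass1}
Almost surely, $X_n\in D$ for all $n$. On $D$, each map $f(\cdot,g)$ is $L_f$-Lipschitz and $|f|\le1$.
\end{assumption}

The bound $1$ is a choice of unit. If $|f|\le F$, one works with $X_n/F$, which multiplies the constant $L$ below by $F$.

\begin{assumption}\label{ass2}
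One of the following holds.
\begin{enumerate}
\item[(a)] Each map $x\mapsto\pi(x,s)(a)$ is $L$-log-Lipschitz on $D$. We then set $K=1+L_f+8SL$.
\item[(b)] $\cR$ is a singleton and $\|\pi(x,s)-\pi(y,s)\|_1\le L|x-y|$ on $D$. We then set $K=1+L_f+4\tau L$.
\end{enumerate}
\end{assumption}

Case (a) is the subject of this paper. It places no restriction on $T$, and its constant $K$ does not involve $\tau$. An $L_\pi$-Lipschitz policy that gives each joint action probability at least $\varepsilon$ satisfies (a) with $L=L_\pi/\varepsilon$. Case (b) leads to an estimate of classical type, and we include it to cover the whole setting of \cite{kerzreho}.

\subsection{Main Results}

In the three lemmas, Assumptions \ref{ass1} and \ref{ass2} hold and $\tau<\infty$. We put $\kappa=KS\delta$.

\begin{lemma}\label{lem1}
As functions of $x\in D$, the quantities $m_x(s)$, $h_x(s,r)$ and $(\Gamma_xh_x)(s,r)$ are $K/2$-log-Lipschitz, and $\beta(x,s)$ is $K$-Lipschitz. Moreover,
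\begin{equation}\label{eq:green}
\Gamma_x(s,u)\,h_x(u,r)\le\tau\,h_x(s,r),\qquad s,u\in\cS,\ r\in\cR.
\end{equation}
\end{lemma}

We can now extend the coefficients to $\R^d$. Extend $\beta(\cdot,r)$ by Kirszbraun's theorem and project it on the unit ball. Extend $\log m_\cdot(r)$ by McShane's theorem and truncate it to $[0,\log\tau]$. Extend $\log h_\cdot(r,r')$ by McShane's theorem, unless $h_\cdot(r,r')\equiv0$, and normalize $h_x(r,\cdot)$. The values on $D$ are unchanged, and on $\R^d$,
\begin{equation}\label{eq:ext}
|\beta|\le1,\qquad N^{-1}\le\ell\le\delta,\qquad \beta\text{ is $K$-Lipschitz},\qquad \ell\text{ and }h\text{ are $K$-log-Lipschitz}.
\end{equation}
Any extension with these properties can be used.

\begin{lemma}\label{lem2}
If $\kappa\le1/4$, then $X^N$ is $\kappa$-regular.
\end{lemma}

\begin{lemma}\label{lem3}
If $\kappa\le1/4$, then $Y^\cR$ is $\kappa$-regular.
\end{lemma}

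The lemmas are proved in Appendices \ref{app1}--\ref{app3}. They lead to our main result.

\begin{theorem}\label{thm:main}
Let $T$ be any kernel and $\cR$ any set with $\tau=\tau_\cR<\infty$. Under Assumptions \ref{ass1} and \ref{ass2}, for all $N\ge1$ and $H>0$,
\[
\cW_H(X^N,Y^\cR)\le30\,e^{400KH\,\#\cR}\sqrt{\frac{S\tau}{N}}.
\]
\end{theorem}

This contains \cite[Theorem 1]{kerzreho}. Letting $N\to\infty$ in the Doeblin condition assumed there gives $k$, $c>0$ and $g=(u,a,r)$ such that $\Prob^x_s(G_k=g)\ge c$ for all $x$ and $s$. Hence $\tau_{\{r\}}\le(k+1)/c$, and case (b) yields
\[
\E\sup_{t\le H}|X^N(t)-y(t)|=\mathcal O(N^{-1/2}).
\]
There $D$ is compact, so the limit $y$ stays in $D$ and the extension plays no role.

\subsection{Proof of the Main Theorem}

\begin{proof}
Both paths are $1$-Lipschitz and start at $X_0$. If $\kappa>1/6400$, then
$\cW_H\le2H\le160H\sqrt\kappa\le160KH\sqrt{S\delta}$,
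which implies the claim. We may therefore assume $\kappa\le1/6400$, so that $U=X^N$ and $U'=Y^\cR$ are $\kappa$-regular. Set
\[
\lambda=200K\,\#\cR,\qquad\text{so that}\qquad \lambda\delta\le200\kappa.
\]

\noindent\textbf{Step 1. The coupling.}
We construct the paths piece by piece. After $n$ steps, $U$ has been built up to time $t_n$, where it has position $x_n$ and label $i_n$. Define $(t_n',x_n',i_n')$ likewise. From now on $n$ counts steps of the construction, and a path may stay still during a step. Let $\mathcal F_n$ be the history of the construction.

Couple the initial segments so that $\Prob(i_0\ne i_0')\le2\kappa$. On $\{i_0\ne i_0'\}$, continue independently. This event contributes at most $4\kappa H$ to the distance. All expectations below are restricted to $\{i_0=i_0'\}\in\mathcal F_0$.

We keep a target label $c_n$, with $c_0=i_0$.
\begin{itemize}
\item If $i_n=i_n'=c_n$, step $n$ is \emph{joint}. Draw the two terminal labels from a maximal coupling. Then draw the two pieces independently, each from its law conditioned on its own terminal label. If the labels agree, their common value is $c_{n+1}$. Otherwise a \emph{split} occurs, and $c_{n+1}=c_n$.
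\item In all other cases, step $n$ is \emph{solo}. We add a piece to $U$ if $i_n\ne c_n$, and to $U'$ otherwise. We keep $c_{n+1}=c_n$.
\end{itemize}
After a split, each path thus runs in turn until it is back at the label where the split occurred. This may never happen. If a path receives only finitely many pieces, we complete it with fresh randomness. Every piece is drawn from its correct conditional law, so this is a coupling. At least one path receives infinitely many pieces, and therefore
\[
\sigma_n:=t_n+t_n'\longrightarrow\infty.
\]

Let $z_n=(t_n-t_n',x_n-x_n')$, write $\|(t,x)\|=|t|+|x|$, and put
\[
Z_n=S\delta+\max_{k\le n}\|z_k\|.
\]
At a joint step, let $P$ and $P'$ be the conditional laws of the terminal labels. By \eqref{eq:labels} and \eqref{eq:ext},
$P'(j)\ge\frac{1-8\kappa}{1+8\kappa}e^{-K|x_n-x_n'|}P(j)$.
Given a piece of $U$ that ends with label $j$, a split has probability $(1-P'(j)/P(j))_+$. Hence
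\begin{equation}\label{eq:split}
\Prob(\text{split at step }n\mid\mathcal F_n,\text{ the new piece of }U)\le16\kappa+K|x_n-x_n'|\le16KZ_n.
\end{equation}
The same holds with $U'$ in place of $U$.

\medskip\noindent\textbf{Step 2. A discounted average.}
Write $\Delta B_n=B_{n+1}-B_n$ and $e_n=e^{-\lambda\sigma_n}$. Let $n(u)$ be the last $n$ with $\sigma_n\le u$, or $-1$ if there is none. For a nonnegative nondecreasing random sequence $B$, with $B_{-1}=0$, define
\[
\av B=\E\sum_{n\ge0}B_n(e_n-e_{n+1})=\E\sum_{n\ge0}e_n(B_n-B_{n-1})=\int_0^\infty\lambda e^{-\lambda u}\,\E B_{n(u)}\,du.
\]
This functional is additive and monotone, and $\E B_{n(u)}\le e^{\lambda u}\av B$. Since $Z_n\le S\delta+2\sigma_n$, we have $\av Z<\infty$.

Let $\ell_n$ be the sum of $\ell(\text{position},\text{label})$ over the paths that move at step $n$. It is $\mathcal F_n$-measurable. By \eqref{eq:moments},
\begin{equation}\label{eq:clock}
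\E[\Delta\sigma_n\mid\mathcal F_n]\ge(1-8\kappa)\ell_n,\qquad \E[(\Delta\sigma_n)^2\mid\mathcal F_n]\le16\delta\ell_n.
\end{equation}
Using $1-e^{-v}\ge v-v^2/2$ and $8\kappa+8\lambda\delta\le1/2$, we get $\E[e_n-e_{n+1}\mid\mathcal F_n]\ge\lambda e_n\ell_n/2$. Consequently,
\begin{equation}\label{eq:disc}
\E\sum_ne_n\ell_n\le\frac2\lambda,\qquad \E\sum_ne_n\ell_nZ_n\le\frac2\lambda\av Z.
\end{equation}

\medskip\noindent\textbf{Step 3. Joint steps.}
Let $J_n$ be the indicator that step $n$ is joint, and set
\[
M_n=\sum_{k<n}J_k\big(\Delta z_k-\E[\Delta z_k\mid\mathcal F_k]\big),\qquad
M_n^*=\max_{k\le n}|M_k|,\qquad
A_n=\sum_{k<n}(1-J_k)\Delta\sigma_k.
\]
At a joint step, \eqref{eq:ext} shows that the two values of $\ell$ differ by at most $K|x_n-x_n'|\ell_n$, and those of $\ell\beta$ by at most twice this amount. With \eqref{eq:moments}, this gives
\[
\big\|\E[\Delta z_n\mid\mathcal F_n]\big\|\le(16\kappa+3K|x_n-x_n'|)\,\ell_n\le16KZ_n\ell_n.
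\]
At a solo step, $\|\Delta z_n\|\le2\Delta\sigma_n$. It follows that
\begin{equation}\label{eq:decomp}
Z_n\le S\delta+2\sigma_0+\sqrt2\,M_n^*+16K\sum_{k<n}\ell_kZ_k+2A_n.
\end{equation}
By Definition \ref{def:regular} and \eqref{eq:disc},
\begin{equation}\label{eq:drift}
\av{S\delta+2\sigma_0}\le9S\delta,\qquad
\Big\langle\sum_{k<n}\ell_kZ_k\Big\rangle=\E\sum_ke_{k+1}\ell_kZ_k\le\frac2\lambda\av Z.
\end{equation}
Next, $|\Delta z_k|^2\le2(\Delta\sigma_k)^2$, so $\E[|\Delta M_k|^2\mid\mathcal F_k]\le32\delta\ell_k$. Doob's inequality for the martingale with increments $\one\{\sigma_k\le u\}\Delta M_k$ gives
\[
\E(M^*_{n(u)})^2\le128\,\delta\,\E\sum_k\ell_k\one\{\sigma_k\le u\}.
\]
Integrate against $\lambda e^{-\lambda u}du$. The Cauchy--Schwarz inequality and \eqref{eq:disc} yield
\begin{equation}\label{eq:mart}
\av{M^*}\le16\sqrt{\delta/\lambda}.
\end{equation}

\medskip\noindent\textbf{Step 4. Solo steps.}
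A solo run can be long, but it is part of an excursion from a label back to itself. Excursions from a given label do not overlap, and by \eqref{eq:split} each of them is selected with small probability. We make this precise with a supermartingale.

For $r\in\cR$, let $\zeta_r\in[0,\infty]$ be the time that the pieces of $U$ need to reach label $r$ from position $x$ and label $i$, with $\zeta_r=0$ if $i=r$. Define
\[
\psi_r(x,i)=\E_{x,i}\,e^{-\lambda\zeta_r},\qquad V_n^r=e^{-\lambda t_n}\psi_r(x_n,i_n).
\]
If $U$ does not move at step $n$, then $V^r_{n+1}=V^r_n$. If it moves and $i_n\ne r$, the Markov property gives $\E[V^r_{n+1}\mid\mathcal F_n]=V^r_n$. If $i_n=r$, then $V^r_{n+1}\le e^{-\lambda t_n}=V^r_n$. Each $V^r$ is therefore a nonnegative supermartingale. With $v_n=\sum_r\E[V_n^r-V_{n+1}^r\mid\mathcal F_n]\ge0$, we obtain
\begin{equation}\label{eq:tiling}
\E\Big[\sum_{n\ge k}v_n\Bigm|\mathcal F_k\Big]\le\sum_rV_k^r\le\#\cR\;e^{-\lambda t_k}.
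\end{equation}

We have $\av A=\E\sum_k(1-J_k)e_{k+1}\Delta\sigma_k$. Let $\Sigma$ be the part of this expectation that comes from the solo steps of $U$. Suppose a split occurs at step $n$ from label $r$. The ensuing solo run of $U$ covers an interval $[t_{n+1},t^+)$, possibly empty or infinite, and $\E[e^{-\lambda t^+}\mid\mathcal F_{n+1}]=V^r_{n+1}$. Its contribution to the sum is at most
\[
e^{-\lambda t_n'}\int_{t_n}^{t^+}e^{-\lambda t}\,dt.
\]
The conditional mean of this bound given $\mathcal F_{n+1}$ is $\lambda^{-1}e^{-\lambda t_n'}(V_n^r-V_{n+1}^r)$. This expression is nonnegative and depends only on $\mathcal F_n$ and on the new piece of $U$. We may thus apply \eqref{eq:split} and sum over $n$:
\[
\Sigma\le\frac{16K}\lambda\,\E\sum_nZ_ne^{-\lambda t_n'}v_n.
\]
Write $Z_n=\sum_{k\le n}(Z_k-Z_{k-1})$, and use $t_n'\ge t_k'$ and then \eqref{eq:tiling}:
\[
\Sigma\le\frac{16K}\lambda\,\E\sum_k(Z_k-Z_{k-1})\,e^{-\lambda t_k'}\sum_{n\ge k}v_n\le\frac{16K\,\#\cR}\lambda\av Z.
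\]
The solo run of $U'$ after a split either never starts, or starts from $(t'_{n+1},x'_{n+1},i'_{n+1})$ and follows the law of $U'$. The same bound therefore applies to it, and
\begin{equation}\label{eq:solo}
\av A\le\frac{32K\,\#\cR}\lambda\av Z.
\end{equation}

\medskip\noindent\textbf{Step 5. Closing the estimate.}
Insert \eqref{eq:drift}, \eqref{eq:mart} and \eqref{eq:solo} into \eqref{eq:decomp}. By the choice of $\lambda$,
\[
\av Z\le9S\delta+2\sqrt\delta+\tfrac{96}{200}\av Z.
\]
Since $\av Z$ is finite and $S\delta\le1$, we conclude that $\av Z\le22\sqrt{S\delta}$.

\medskip\noindent\textbf{Step 6. Return to a common clock.}
Let $t\le H$. If $2t<\sigma_0$, then $|U(t)-U'(t)|\le\sigma_0$. Otherwise put $n=n(2t)$. The paths are $1$-Lipschitz, so
\[
|U(t)-U'(t)|\le|x_n-x_n'|+|t-t_n|+|t-t_n'|\le\|z_n\|+(2t-\sigma_n)\le Z_n+\Delta\sigma_n.
\]
By \eqref{eq:clock} and \eqref{eq:disc},
\[
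\E\max_{0\le n\le n(2H)}(\Delta\sigma_n)^2\le e^{2\lambda H}\,\E\sum_ne_n(\Delta\sigma_n)^2\le\frac{32\delta}\lambda e^{2\lambda H}\le\delta e^{2\lambda H}.
\]
Adding the contribution of $\{i_0\ne i_0'\}$, we find
\[
\cW_H(U,U')\le4\kappa H+4\delta+e^{2\lambda H}\av Z+e^{\lambda H}\sqrt\delta\le30\,e^{2\lambda H}\sqrt{S\delta}.\qedhere
\]
\end{proof}

\subsection{Additional Results}

A larger set $\cR$ has a smaller hitting time, but may lead to frequent switching. The two can be balanced in every game.

\begin{theorem}\label{thm:budget}
Let Assumptions \ref{ass1} and \ref{ass2}(a) hold with $D$ bounded. For every kernel $T$ and every $\Lambda\in[1,N]$, there is a set $\cR$ such that $Y^\cR$ switches at total rate at most $e^{2KH}\Lambda$ on $[0,H]$ and
\[
\cW_H(X^N,Y^\cR)\le C\Lambda^{-1/2}.
\]
The constant $C$ depends only on $S$, $K$, $H$ and $\operatorname{diam}D$.
\end{theorem}

Now fix $\cS$, $\nu_0$, $X_0$, $L$, $L_f$ and a bounded set $D$. Let $T$, $\pi$ and $f$ depend on $N$ in any way compatible with Assumptions \ref{ass1} and \ref{ass2}(a). After passing to a subsequence, $\tau^N_\cR/N$ converges in $[0,\infty]$ for every $\cR$. Define
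\[
k^*=\min\{\#\cR:\ \tau^N_\cR/N\to0\}\le S.
\]
A \emph{counter} is an additional block of parameters $C_n\in\Delta(\cS)$, ignored by the policy, with $C_0=\nu_0$ and
\[
C_{n+1}(s)=C_n(s)+N^{-1}\big(\one\{s_n=s\}-C_n(s)\big).
\]
Adding it leaves the hitting times unchanged and preserves the assumptions, up to a change of unit and of constants.

\begin{theorem}\label{thm:limits}
In this setting, the laws of $X^N$ are tight on $C([0,H],\R^d)$, and the following hold.
\begin{enumerate}
\item[(i)] Every limit point is the law of a switching ODE with $k^*$ regimes.
\item[(ii)] If $\nu_0$ has full support and the parameters include a counter, no limit point is the law of a switching ODE with fewer regimes. In particular, the limit points are deterministic if and only if $\min_r\tau^N_{\{r\}}=o(N)$.
\item[(iii)] Up to the choice of unit, every switching ODE on $[0,H]$ is the limit of a sequence of this kind.
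\end{enumerate}
\end{theorem}

The last statement shows that neither the rate nor the assumption on the policy can be relaxed.

\begin{proposition}\label{prop:sharp}
There are games satisfying Assumption \ref{ass1}, with $d=1$, that have the following properties.
\begin{enumerate}
\item[(i)] For any $2\le\tau\le N$: there are two states, $L=L_f=0$, one state $r$ has $\tau_{\{r\}}=\tau$, and
$\E|X^N(1)-y|\ge\sqrt{\tau/(6N)}$ for all $y\in\R$.
\item[(ii)] For any $N$: there are two states, Assumption \ref{ass2}(b) holds with $L=2$, $L_f=0$ and $\tau=3+2\log N$, and the averaged ODE satisfies $\E|X^N(1)-y(1)|\ge1/2$.
\item[(iii)] There are three states, $D$ is compact, the policy is Lipschitz, none of $T,\pi,f$ depends on $N$, and $X^N(1)$ does not converge in law.
\end{enumerate}
\end{proposition}

By Theorem \ref{thm:main}, the ODE is valid when $\tau=o(\log N)$ for Lipschitz policies, and when $\tau=o(N)$ for log-Lipschitz policies. By (ii) and (i), $o$ cannot be replaced by $\mathcal O$ in either condition. The three statements above are proved in Appendices \ref{app4}--\ref{app6}.

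\section{Example: Q-table}\label{sec4}

\subsection{Description}

Consider the example of \cite{kerzreho} with $I$ players. After the transition $(s,a,s')$, player $i$ changes only the entry $x^i(a^i,s)$ of its table. The change is $N^{-1}$ times
\[
\alpha\Big(R^i(s,a)+\gamma\max_bx^i(b,s')-x^i(a^i,s)\Big),
\]
where $R^i$ is the reward, $\alpha\in(0,1]$ and $\gamma\in[0,1)$. The players draw their actions independently from
\[
\pi^i(x^i,s)(b)=(1-\varepsilon)\frac{e^{x^i(b,s)/\vartheta}}{\sum_{b'}e^{x^i(b',s)/\vartheta}}+\frac{\varepsilon}{\#\cA^i},
\]
with temperature $\vartheta>0$ and exploration rate $\varepsilon\in[0,1]$. The value $\varepsilon=0$ is allowed.

\subsection{Verification of the Assumptions}

Let $B=\max\{\|X_0\|_\infty,\max_i\|R^i\|_\infty/(1-\gamma)\}$. An updated entry is a convex combination of two numbers in $[-B,B]$, so $D=[-B,B]^d$ is invariant. On this set, $|f|\le2\alpha B\sqrt I$ and $L_f\le2\alpha$. Each softmax probability is $2/\vartheta$-log-Lipschitz in $x^i$, and adding exploration preserves this constant. The joint policy is thus $2\sqrt I/\vartheta$-log-Lipschitz. After the change of unit, Assumptions \ref{ass1} and \ref{ass2}(a) hold with
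\[
K=1+2\alpha+32S\alpha BI/\vartheta,
\]
for every $T$ and every $\varepsilon$. All three theorems therefore apply to these learners in every finite Markov game.

In a fixed game, the recurrent classes of $p_x$ do not depend on $x$. Let $\cR$ contain one state from each class. The switching rates then vanish, and $X^N$ is within $\mathcal O(N^{-1/2})$ of an ODE drawn at random at time $0$. This is the type of limit found in \cite{goddard}.

In the same game, let $\vartheta=\vartheta_N\to0$ with $\vartheta_N\log N\to\infty$. Each joint action has probability at least $e^{-2BI/\vartheta}/\#\cA$, so $\tau=\mathcal O(e^{2BIS/\vartheta})=N^{o(1)}$. Since $K=o(\log N)$, the distance to the reduced process is still at most $N^{-1/2+o(1)}$, even without exploration.

\section{Discussion}\label{sec5}

For log-Lipschitz policies, mixing determines how many regimes the approximation needs. Transitions that occur much faster than learning are averaged into the fields, and the others remain as switches. The coefficients at a point $x$ are obtained by inverting one $S\times S$ matrix, so a step of the reduced process costs about as much as a step of the averaged ODE.

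The estimate is optimal in $\tau$ and $N$. We have not optimized the numerical constants or the dependence on $S$, and the exponential factor limits the result to horizons of order $\log(N/\tau)$. Discontinuous policies, such as $\varepsilon$-greedy ones, are not covered. For Lipschitz policies that let an action probability vanish, Proposition \ref{prop:sharp}(iii) shows that some further assumption is needed for a limit to exist.

\appendix
\section{Additional Proofs}

\subsection{Lemma \ref{lem1}.}\label{app1}

\begin{proof}
Let $Q_x(s,u)=p_x(s,u)\one\{u\notin\cR\}$. Then
\begin{gather*}
\Gamma_x=(\mathrm{Id}-Q_x)^{-1},\qquad m_x=\Gamma_x1,\qquad h_x(\cdot,r)=\Gamma_x\,p_x(\cdot,r),\\
m_x(s)\,\rho_x\big(s,(u,a,u')\big)=\Gamma_x(s,u)\,\pi(x,u)(a)\,T(u,a)(u').
\end{gather*}
Let $\chi$ be the $\Prob^x_s$-probability of visiting $u$ at some time $n<\theta$. The strong Markov property gives $\Gamma_x(s,u)=\chi\,\Gamma_x(u,u)\le\chi\tau$ and $h_x(s,r)\ge\chi\,h_x(u,r)$. This proves \eqref{eq:green}.

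\emph{Case (a).} We use the forest formula for the Green function \cite{pitman}; see also \cite[Chapter 6]{fw}. Orient each rooted spanning forest of $\cS$ towards its roots, and give it the weight $\prod p_x(w,w')$, where the product is over its edges. If $\cR$ is accessible from every state, then for $s,u\notin\cR$,
\[
\Gamma_x(s,u)=\frac{\text{total weight of the forests with roots $\cR\cup\{u\}$ in which $s$ is in the tree of $u$}}{\text{total weight of the forests with roots $\cR$}}.
\]
These forests have $S-\#\cR-1$ and $S-\#\cR$ edges respectively, and each entry of $p_x$ is $L$-log-Lipschitz. The remaining entries of $\Gamma_x$ are
\[
\Gamma_x(s,u)=\one\{s=u\}\quad(u\in\cR),\qquad
\Gamma_x(s,u)=\sum_{w\notin\cR}p_x(s,w)\Gamma_x(w,u)\quad(s\in\cR,\ u\notin\cR).
\]
All entries of $\Gamma_x$ are therefore $(2S-2)L$-log-Lipschitz. Those of $m_x$, $h_x$, $\Gamma_xh_x$ and $\rho_x$ are then $4SL$-log-Lipschitz, and $4SL\le K/2$. Since $\rho_x(s,\cdot)$ is a probability,
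\[
\|\rho_x(s,\cdot)-\rho_y(s,\cdot)\|_1\le2\big(1-e^{-4SL|x-y|}\big)\le8SL|x-y|.
\]
Hence $\beta(\cdot,s)$ is $(L_f+8SL)$-Lipschitz.

\emph{Case (b).} Here $h_x\equiv1$ and $\Gamma_xh_x=m_x$. Put $\eta=\tau L|x-y|$. The identity $\Gamma_x-\Gamma_y=\Gamma_y(Q_x-Q_y)\Gamma_x$ gives
\[
\|\Gamma_x(s,\cdot)-\Gamma_y(s,\cdot)\|_1\le\eta\,m_y(s).
\]
Thus $m_x(s)\le e^\eta m_y(s)$, and $\tau L\le K/2$. The measures $m_x(s)\rho_x(s,\cdot)$ and $m_y(s)\rho_y(s,\cdot)$ differ by at most $2\eta\,m_y(s)$ in $\ell^1$. Their normalizations then differ by at most $4\eta$, so $\beta(\cdot,s)$ is $(L_f+4\tau L)$-Lipschitz.
\end{proof}

\subsection{Lemma \ref{lem2}.}\label{app2}

\begin{proof}
We cut $X^N$ at the times $n/N$ with $n\ge1$ and $s_n\in\cR$, and use $s_n$ as the label. The pair $(X_n,s_n)$ is a Markov chain. It suffices to start it from an arbitrary reachable pair $(x,s)$ and study it up to time $\theta$.

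Let $w_y=\Gamma_y\phi_y$ for some function $\phi$, so that $w_y=\phi_y+Q_yw_y$. Conditioning on the past at time $n$ gives
\[
\E[w_{X_n}(s_{n+1});\,\theta>n+1]=\E[(w_{X_n}-\phi_{X_n})(s_n);\,\theta>n].
\]
Summing over $n<n_0$, we obtain
\begin{equation}\label{eq:tele}
\E\sum_{n<\theta\wedge n_0}\phi_{X_n}(s_n)+\E[w_{X_{n_0}}(s_{n_0});\,\theta>n_0]-w_x(s)
=\E\sum_{n=1}^{n_0}\one\{\theta>n\}\,(w_{X_n}-w_{X_{n-1}})(s_n).
\end{equation}
Put $\omega=K/N$, so that $\omega S\tau=\kappa\le1/4$. If $w$ is $K/2$-log-Lipschitz, then
\[
|w_{X_n}-w_{X_{n-1}}|\le(e^{\omega/2}-1)\,w_{X_n}\le\omega\,w_{X_n}.
\]

\emph{Duration.} Take $\phi=1$ and $w=m\le\tau$. Then \eqref{eq:tele} gives $\E[\theta\wedge n_0]\le m_x(s)+\kappa\,\E[\theta\wedge n_0]$. Hence $\E\theta\le2m_x(s)\le2\tau$. We may now let $n_0\to\infty$ in \eqref{eq:tele} whenever $\phi$ and $w$ are bounded, and the second term disappears. In particular,
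\[
|\E\theta-m_x(s)|\le2\kappa\,m_x(s).
\]
The bound $\E\theta\le2\tau$ holds from every reachable pair. By the Markov property,
\[
\E\theta^2\le2\,\E\sum_{n<\theta}(\theta-n)\le4\tau\,\E\theta\le8\tau\,m_x(s).
\]

\emph{Displacement.} Take $\phi_y(u)=\E^y_uf(y,G_0)$, so that $w_y(u)=m_y(u)\beta(y,u)$. By Lemma \ref{lem1}, $|w_{X_n}-w_{X_{n-1}}|\le2\omega\tau\le2\kappa$. Therefore
\[
|N\,\E(X_\theta-x)-m_x(s)\beta(x,s)|\le2\kappa\,\E\theta\le4\kappa\,m_x(s).
\]

\emph{Terminal label.} Let $\Phi=\E\sum_{n<\theta}h_{X_n}(s_n,r)$, which is finite. Take first $\phi=h(\cdot,r)$. By \eqref{eq:green}, $w=\Gamma h(\cdot,r)\le S\tau\,h(\cdot,r)$. So \eqref{eq:tele} gives $\Phi\le S\tau\,h_x(s,r)+\kappa\Phi$, and $\Phi\le2S\tau\,h_x(s,r)$. Take next $\phi=p(\cdot,r)$ and $w=h(\cdot,r)$. This gives
\[
|\Prob(s_\theta=r)-h_x(s,r)|\le\omega\Phi\le2\kappa\,h_x(s,r).
\]

For $s\in\cR$, these estimates imply \eqref{eq:moments} and \eqref{eq:labels}. Applied to $(X_0,s_0)$, they give the conditions on $t_0$ and $i_0$.
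\end{proof}

\subsection{Lemma \ref{lem3}.}\label{app3}

\begin{proof}
Construct $Y=Y^\cR$ with a clock that rings at rate $1/\ell(Y(t),r)$ in regime $r$. At each ring, draw the new regime from $h_{Y(t)}(r,\cdot)$; it may equal $r$. Cut the path at $t_0=0$ and at the rings. The rate is at most $N$, so the cutting times tend to infinity. The conditions on $t_0$ and $i_0$ hold by definition.

Consider a piece starting at time $0$ from $(x,r)$, and put $\ell=\ell(x,r)$. Its duration solves
\[
\int_0^{\Delta t}\frac{dt}{\ell(Y(t),r)}=\xi,
\]
where $\xi$ is a standard exponential variable. By \eqref{eq:ext}, $\Delta t\le\delta\xi$, so $K|Y(t)-x|\le\kappa\xi$ along the piece. It follows that
\[
\ell\,\xi e^{-\kappa\xi}\le\Delta t\le\ell\,\xi e^{\kappa\xi},\qquad
e^{-\kappa\xi}h_x(r,r')\le h_{Y(\Delta t)}(r,r')\le e^{\kappa\xi}h_x(r,r').
\]
We have $\E[\xi^ke^{\pm\kappa\xi}]=k!\,(1\mp\kappa)^{-k-1}$ and $\kappa\le1/4$. Hence
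\[
|\E\Delta t-\ell|\le4\kappa\ell,\qquad \E(\Delta t)^2\le\delta\ell\,\E[\xi^2e^{\kappa\xi}]\le5\delta\ell,\qquad
|\Prob(j=r')-h_x(r,r')|\le2\kappa\,h_x(r,r').
\]
Finally, $|\Delta x-\beta(x,r)\Delta t|\le K(\Delta t)^2/2$, which gives $|\E\Delta x-\ell\beta(x,r)|\le(4+5/2)\kappa\ell$.
\end{proof}

\subsection{Theorem \ref{thm:budget}.}\label{app4}

\begin{proof}
For a set $\cR$, put $\bar\tau_\cR=\max_sm_{X_0}(s)$. The support of $p_x$ does not depend on $x$, and case (a) of the proof of Lemma \ref{lem1} uses only the accessibility of $\cR$. Therefore
\begin{equation}\label{eq:compare}
\bar\tau_\cR\le\tau_\cR\le e^{K\operatorname{diam}D}\,\bar\tau_\cR.
\end{equation}
When these are finite, let
\[
\bar q(r)=\sum_{r'\ne r}q_{X_0}(r,r')=N\,\frac{1-h_{X_0}(r,r)}{m_{X_0}(r)}.
\]
Suppose $\bar q(r)>0$. By Wald's identity, the chain frozen at $X_0$ and started at $r$ reaches $\cR\setminus\{r\}$ in mean time $N/\bar q(r)$. Hence
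\begin{equation}\label{eq:prune}
\bar\tau_{\cR\setminus\{r\}}\le\bar\tau_\cR+N/\bar q(r).
\end{equation}

Start with $\cR=\cS$. As long as some $r\in\cR$ has $\bar q(r)>\Lambda$, remove it and recompute the rates. The procedure stops after at most $S-1$ removals, and then
\[
\bar\tau_\cR\le1+(S-1)N/\Lambda\le SN/\Lambda.
\]
Theorem \ref{thm:main} and \eqref{eq:compare} give the distance bound. The rates are $2K$-log-Lipschitz and $|Y^\cR(t)-X_0|\le H$, which gives the bound on the switching rate.
\end{proof}

\subsection{Theorem \ref{thm:limits}.}\label{app5}

\begin{proof}
The paths are $1$-Lipschitz and start at $X_0$, so their laws are tight.

(i) Choose $\cR$ with $\#\cR=k^*$ and $\delta_N=\tau^N_\cR/N\to0$. By Theorem \ref{thm:main}, $X^N$ and $Y^\cR$ have the same limit points. Each sequence $\bar q^N(r)$ is bounded. Otherwise \eqref{eq:prune} and \eqref{eq:compare} would give $\tau^N_{\cR\setminus\{r\}}/N\to0$ along a subsequence, hence along the whole sequence, contradicting the definition of $k^*$.

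The fields and rates are thus locally bounded and locally Lipschitz, uniformly in $N$. By the Arzel\`a--Ascoli theorem, any subsequence has a further subsequence along which they converge locally uniformly and the initial laws converge. The limits $\beta$, $q$ and $\nu$ define a switching ODE $Y$ with regimes $\cR$.

All these paths stay in the ball of radius $H$ around $X_0$, where the rates are uniformly bounded. Couple the initial regimes of $Y^\cR$ and $Y$ maximally, and generate their jumps by thinning the same Poisson process. While the regimes agree, Gr\"onwall's lemma bounds the distance between the paths by $He^{KH}\sup|\beta^N-\beta|=o(1)$, where the supremum is over the ball. Each Poisson point then creates a first disagreement with probability $o(1)$. Hence $Y^\cR$ converges in law to $Y$.

(ii) Keep this notation, and evaluate all coefficients at $X_0$. We have
\[
1-h^N(r,r)\le\delta_N\,\bar q^N(r)\to0,
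\]
so $\nu(r)\ge\nu_0(r)>0$ for every $r\in\cR$. In regime $r$, the counter has initial velocity $\mu_r-C_0$, where $\mu_r$ is the limit of the probability vectors $\mu^N_r=\Gamma^N(r,\cdot)/m^N(r)$. By \eqref{eq:green}, $\Gamma^N(r,s)h^N(s,r')\le\tau^N_\cR\,h^N(r,r')$. Summing over $r'\ne r$ and dividing by $m^N(r)$ gives
\[
\mu_r^N(s)\big(1-h^N(s,r)\big)\le\delta_N\,\bar q^N(r)\to0.
\]
Thus $\mu_r(s)>0$ forces $h^N(s,r)\to1$, which can hold for at most one $r$. The measures $\mu_r$ therefore have disjoint supports. So the right derivative of $Y$ at $0$ takes $k^*$ distinct values with positive probability. For a switching ODE with $k$ regimes it takes at most $k$ values, and for a deterministic path at most one.

(iii) Let $(\beta,q,\nu)$ define a switching ODE with regimes $\cR$, and choose the unit so that $|\beta|\le1$. Multiply $\beta$ by a Lipschitz cutoff equal to $1$ for $|x-X_0|\le H$ and to $0$ for $|x-X_0|\ge H+1$. This does not change the process on $[0,H]$. Let $D$ be the closed ball of radius $H+2$ around $X_0$, and take
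\[
\cS=\cA=\cR,\qquad \nu_0=\nu,\qquad T(r,a)(a)=1,\qquad f(x,(r,a,r'))=\beta(x,r).
\]
Let $\pi(x,r)(r')=q_x(r,r')/N$ for $r'\ne r$, with the remaining mass on $r$. For large $N$, Assumptions \ref{ass1} and \ref{ass2}(a) hold with uniform constants, and $\tau_\cR=1$. The reduced process has fields $\beta$ and rates $q$ on $D$, and its initial law is $\nu+\mathcal O(1/N)$. Theorem \ref{thm:main} gives the convergence.
\end{proof}

\subsection{Proposition \ref{prop:sharp}.}\label{app6}

\begin{proof}
In the three examples $X_0=0$, and the action chosen is the next state.

(i) Let $\cS=\{-1,1\}$ and $D=\R$, let $\nu_0$ be uniform, and let $f$ be the current state. At each step, the state is redrawn uniformly with probability $2/\tau$ and is kept otherwise. The mean time to reach $1$ is $\tau$ from $-1$, and the mean return time is $2$. So $\tau_{\{1\}}=\tau$.

The redrawing times divide $\{0,\dots,N-1\}$ into $J$ blocks of lengths $b_1,\dots,b_J$, with $\E J\le1+2N/\tau\le3N/\tau$. Given the blocks, $NX^N(1)=\sum_j\xi_jb_j$ with independent uniform signs $\xi_j$. Khinchin's inequality \cite{szarek} bounds the conditional mean of $|\sum_j\xi_jb_j|$ from below by $(\sum_jb_j^2/2)^{1/2}\ge N/\sqrt{2J}$. Jensen's inequality then gives $\E|X^N(1)|\ge\sqrt{\tau/(6N)}$. By symmetry, $\E|X^N(1)-y|\ge\E|X^N(1)|$ for every $y$.

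(ii) Let $\cS=\{0,1\}$, $D=[0,\infty)$ and $s_0=1$, and let $f$ be the current state. The game moves from $1$ to $0$ with probability $\eta=1/(2+2\log N)$, and from $0$ to $1$ with probability $x\wedge1$. Then $L=2$ and $\tau_{\{0\}}=1+1/\eta$. At $x=0$ the state $0$ is absorbing, so $\beta(0,0)=0$ and the ODE solution is $y\equiv0$.

After the $j$-th step spent in state $1$, the parameter equals $j/N$. For $j\le N$, the game then moves to $0$ with probability $\eta$ and stays there for a mean time $N/j$. The mean number of times $n<N$ with $s_n=0$ is thus at most
\[
\eta N\sum_{j=1}^N\frac1j\le\frac N2.
\]
Hence $\E X^N(1)\ge1/2$.

(iii) Let $\cS=\{0,+,-\}$, $D=[0,1]$ and $s_0=0$, with $+$ and $-$ absorbing. Take $f=1-x$ in the states $0$ and $+$, and $f=0$ in the state $-$. Put $\varphi(x)=\sin^2(\log\log(3/x))$. From $0$, the game moves to $+$ with probability $x\varphi(x)$ and to $-$ with probability $x(1-\varphi(x))$, both being $0$ at $x=0$. These probabilities are Lipschitz, because $|x\varphi'(x)|\le1$.

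Let $\zeta$ be the last time spent in state $0$. Up to this time $X_n=1-(1-1/N)^n$, so $\Prob(\zeta>u\sqrt N)\to e^{-u^2/2}$ for $u>0$. Thus $\log(\sqrt N X_\zeta)$ is tight, and $\varphi(X_\zeta)-\varphi(N^{-1/2})\to0$ in probability. Given $\zeta$, the game is absorbed at $+$ with probability $\varphi(X_\zeta)$. Consequently,
\[
\E X^N(1)=(1-e^{-1})\,\varphi(N^{-1/2})+o(1).
\]
This sequence has no limit. Since $X^N(1)\in[0,1]$, it cannot converge in law.
\end{proof}

\end{document}
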